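# A Decision Procedure for Two-Variable Set Theory with Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L_2$ be the language of set theory, with $\in$ and $=$, in which a formula may have any number of free variables but quantifies only two, which can be reused. Quantifiers may be restricted or range over all sets. They may alternate freely and may take a quantified variable as their domain. $\mathcal L_2$ defines the Boolean operations, singleton, unionset and powerset. We prove that its satisfiability problem is decidable, both in the hereditarily finite sets and in the von Neumann universe. In each case the problem is $\Sigma_2^{\mathrm{EXP}}$-complete, and NEXPTIME-complete if all quantifiers are restricted. ZFC proves or refutes the existential closure of every $\mathcal L_2$ formula. For restricted quantifiers over hereditarily finite sets, decidability extends to ur-elements from any theory with decidable quantifier-free satisfiability, provided each atom of that theory mentions at most one quantified variable. A third quantified variable makes the problem undecidable.

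## 1 Introduction

A restricted quantifier (RQ) has one of the forms
$$\forall x\in A:\phi \qquad\qquad \exists x\in A:\phi$$
where $A$ is the *domain* and $\phi$ the *filter*. Invariants in set-based specifications often nest such quantifiers. For example, let $U$ be the users of a system, $\mathit{Adm}$ its administrators and $G$ a family of groups. The following says that groups consist of users, that every user has a group, and that every group has an administrator:
$$
\begin{aligned}
I\;\equiv\;&(\forall y\in G\ \forall x\in y: x\in U)\ \land\ (\forall x\in U\ \exists y\in G: x\in y)\\
&\land\ (\forall y\in G\ \exists x\in U: x\in y\land x\in \mathit{Adm}).
\end{aligned}\tag{1}
$$
An operation $T$ preserves $I$ exactly when $I\land T\land\lnot I'$ is unsatisfiable, where $I'$ is the invariant in the next state.

Cristiá and Rossi [11] give a solver for nested RQ over finite sets. They prove termination when filters do not constrain sets and there is no *$\forall\exists$ loop*, that is, no cycle along which existential witnesses feed the domains of universal quantifiers. They observe that specifications also use quantified variables as domains, and they ask which filter languages involving sets preserve termination. Formula (1) has all three difficulties: its filters use membership, it has a loop through $U$ and $G$, and it uses $y$ as a domain.

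Computable Set Theory has approached such formulas from two directions. One adds operators, such as unionset [6] or powerset [5, 7], to a quantifier-free language. The other fixes a quantifier prefix, such as $\exists^*\forall\forall$ [2, 3]. These languages were given separate decision procedures, yet all of them can be written with two quantified variables, once outermost existential variables are regarded as parameters.

In this paper we show that this property alone implies decidability. No condition on loops, alternation or domains is needed, and quantifiers need not be restricted. The result holds for the hereditarily finite pure sets and for the whole von Neumann universe, and we determine the complexity in both (Theorem 3). The language is closed under negation, so invariance lemmas written in it are decidable.

Section 2 presents the language and Section 3 the solver. Section 4 proves soundness, completeness and the complexity bounds. Section 5 adds ur-elements and shows that a third variable cannot be added. Section 6 discusses earlier work, and Section 7 concludes.

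## 2 Formal Syntax and Semantics

### 2.1 $\mathcal L_2$ in a Nutshell

Equations involving Boolean operations and singletons need one quantified variable. Unionset and powerset need two:
$$
\begin{aligned}
B=\textstyle\bigcup A&\iff(\forall x\in A\ \forall y\in x:y\in B)\land(\forall y\in B\ \exists x\in A:y\in x),\\
B=\mathcal P(A)&\iff\forall x\,\bigl(x\in B\Leftrightarrow\forall y\in x:y\in A\bigr).
\end{aligned}
$$
Two also suffice to say that $A$ is transitive or is an ordinal. A filter may contain $x\subseteq A$ for a parameter $A$. The usual definition of $x\subseteq y$, with both variables quantified, needs a third variable and is not available.

Solutions need not be small. A chain of powerset equations forces sets whose size is a tower of exponentials, and some formulas have only infinite solutions.

**Example 1** (Parlamento and Policriti [19]). Consider
$$A\ne B\ \land\ A\notin B\ \land\ B\notin A\ \land\ \textstyle\bigcup A\subseteq B\ \land\ \bigcup B\subseteq A\ \land\ \forall x\in A\ \forall y\in B:(x\in y\lor y\in x).$$
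The set $A\cup B$ is nonempty. An element of maximal rank in it would equal $B$ if it lay in $A$, and conversely. Hence $A\cup B$ is infinite. A solution is $A=\{a_i:i<\omega\}$ and $B=\{b_i:i<\omega\}$, where $a_i=\{b_j:j<i\}$ and $b_i=\{a_j:j\le i\}$. ∎

The solver therefore searches for a finite description of part of a solution, from which the rest can be generated.

### 2.2 Syntax and Semantics

**Definition 1 (Formulas).** An $\mathcal L_2$ formula $\Phi(\bar A)$ is a first-order formula over $\in$ and $=$ in which only the variables $x,y$ are quantified, and neither occurs free. Its free variables $\bar A=A_1,\dots,A_k$ are its *parameters*. The formula is *restricted* if every quantifier is an RQ whose domain is a parameter or the other variable. ∎

Every formula of quantifier depth at most two belongs to $\mathcal L_2$ after renaming. By reusing variables, $\mathcal L_2$ formulas can have any depth.

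We work in ZFC. We write $V$ for the universe of all sets and $\mathsf{HF}=V_\omega$ for the hereditarily finite sets. $\Phi$ is *satisfiable* in one of these if $\exists\bar A\,\Phi$ holds there, with parameters and quantifiers ranging over it. Restricted formulas are absolute for transitive classes.

$\Sigma_2^{\mathrm{EXP}}$, also written $\mathrm{NEXPTIME}^{\mathrm{NP}}$, is the class of problems decided in exponential time by an alternating machine with one existential phase followed by one universal phase.

## 3 A Solver for $\mathcal L_2$

### 3.1 Specifications

The solver first turns the formula into conditions on a coloured membership graph.

**Definition 2 (Specification).** A *specification* consists of:

- a finite set $C$ of *colours*;
- a set $\mathit{Ok}\subseteq C\times C\times\{0,1\}$ such that $(d,c,0)\in\mathit{Ok}$ iff $(c,d,0)\in\mathit{Ok}$;
- for each colour, a set of *demands* $(\delta,D,\varepsilon)$, with $\delta\in\{\downarrow,\uparrow\}$, $D\subseteq C$ and $\varepsilon\in\{0,1\}$. ∎

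A *structure* is a nonempty collection of nodes with a well-order $<$, a colouring $\chi$, and a relation $\in$ contained in $<$. The *row* of a node is the set of its members. For $b<a$, let $[b,a]$ be $1$ if $b\in a$ and $0$ otherwise.

A node $a$ *sees* $(\downarrow,d,\varepsilon)$ if some $b<a$ of colour $d$ has $[b,a]=\varepsilon$. It *sees* $(\uparrow,d,\varepsilon)$ if some $b>a$ of colour $d$ has $[a,b]=\varepsilon$.

**Definition 3 (Model).** A structure is a *model* of a specification if:

- **(M1)** $(\chi(b),\chi(a),[b,a])\in\mathit{Ok}$ whenever $b<a$;
- **(M2)** for each node $a$ and each demand $(\delta,D,\varepsilon)$ of $\chi(a)$, the node $a$ sees $(\delta,d,\varepsilon)$ for some $d\in D$;
- **(M3)** distinct nodes have distinct rows. ∎

**Lemma 1.** *From $\Phi$ one can compute in exponential time a specification with the following properties.*

*(a) If a nonempty transitive set $T$ satisfies $\exists\bar A\,\Phi$, then $T$, with any well-order containing $\in$, can be coloured so as to be a model.*

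*(b) If a transitive class, with its true membership relation, carries a model, then it satisfies $\exists\bar A\,\Phi$. This remains true if the order has ties, provided tied nodes are not members of one another and share a colour $c$ with $(c,c,0)\in\mathit{Ok}$.*

*Proof.* Replace each $A_i$ by a unary predicate $P_i$, stated to hold of exactly one element. An atom such as $x\in A_i$ becomes $\exists y\,(P_i(y)\land x\in y)$. Put the resulting two-variable sentence in Scott normal form [13]:
$$\forall x\forall y\,\alpha\ \land\ \bigwedge_j\forall x\exists y\,\beta_j .$$
Here $\alpha$ and the $\beta_j$ are quantifier-free and use additional unary predicates. The normal form has polynomial size and implies the original sentence. Every model of the original expands to a model of it.

A *1-type* assigns truth values to the unary predicates and makes $x\in x$ false. A colour consists of a 1-type satisfying $\alpha(x,x)$ and, for each $j$ with $\beta_j(x,x)$ false, a description of a witness $y\ne x$ that makes $\beta_j$ true. The description gives a direction $\delta$, the 1-type of $y$, and the membership bit $\varepsilon$. It yields the demand $(\delta,D,\varepsilon)$, where $D$ is the set of colours with that 1-type.

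Let $\mathit{Ok}$ consist of the triples that make $\alpha(x,y)\land\alpha(y,x)$ true for distinct $x,y$. This condition is symmetric in the two colours when the bit is $0$. For (a), colour each node by its 1-type and a choice of actual witnesses. For (b), conditions (M1), (M2) and the condition on ties give the normal form. ∎

### 3.2 Schemes

**Definition 4 (Scheme).** A *scheme* consists of a nonempty finite sequence of distinct coloured *letters*, some disjoint intervals of this sequence called *periods*, and a bit $E(b,a)$ for each ordered pair of letters.

Its *unfolding* is obtained by repeating each period $\omega$ times. The repetitions are called *rounds*, and the nodes are the occurrences of letters. An occurrence of $b$ is a member of an occurrence of $a$ iff it comes earlier and $E(b,a)=1$. The scheme is *valid* if its unfolding is a model. ∎

The solution in Example 1 is the unfolding of $(a\,b)^\omega A\,B$, with $E(a,b)=E(b,a)=E(a,A)=E(b,B)=1$ and all other bits $0$.

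Write $b\prec a$ if $b$ is an earlier letter than $a$ or both lie in the same period. Only the bits $E(b,a)$ with $b\prec a$ matter.

**Lemma 2.** *Validity can be tested in time polynomial in the scheme and the specification. If a valid scheme ends with a period, then giving that period one round for every ordinal also produces a model.*

*Proof.* Strictly increasing maps on round numbers induce embeddings of the unfolding into itself, and into the longer unfolding. Any two nodes are images, under such an embedding, of nodes that lie outside the periods or in rounds 0 and 1.

Each condition of Definition 3 is an existential statement about at most two given nodes, so embeddings preserve it. It therefore suffices to check the nodes just described. For them, a witness in a round beyond 2 can be replaced by its copy in round 2. ∎

For unrestricted quantifiers the scheme must also provide a colour for every set. Suppose it ends with a period, called *final*. Designate some colours as *big*, including all those that occur in periods. Letters of the other colours are *small*.

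**Definition 5 (Profile).** A *profile* assigns to each letter $b$ a nonempty set $\pi(b)\subseteq\{0,1\}$ so that:

- $\pi(b)$ is a singleton if $b$ is small;
- $\pi$ is constant on each big colour;
- $0\in\pi(b)$ if $b$ is in the final period.

The profile is *exact* if all its values are singletons. ∎

A profile records which small nodes a set contains, and whether it contains none, some or all of each big colour.

**Definition 6 (Covering).** A letter $t$ of colour $c$ *serves* $\pi$ if:

- **(S1)** $c$ is big and $(c,c,0)\in\mathit{Ok}$;
- **(S2)** whenever $1\in\pi(b)$, either all occurrences of $b$ precede all occurrences of $t$, or both letters are in the final period;
- **(S3)** $(\chi(b),c,\varepsilon)\in\mathit{Ok}$ for all $b\prec t$ and $\varepsilon\in\pi(b)$;
- **(S4)** for each demand $(\downarrow,D,\varepsilon)$ of $c$, some $b\prec t$ has $\chi(b)\in D$ and $\varepsilon\in\pi(b)$.

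A letter $a$ outside the periods *realizes* $\pi$ if $\pi$ is exact and $\pi(b)=\{1\}$ holds precisely for the letters $b\prec a$ with $E(b,a)=1$.

A scheme with a final period and designated big colours is *covering* if every profile is served or realized. ∎

### 3.3 The Solver

On input $\Phi$ the solver proceeds as follows.

1. Compute the specification of Lemma 1, and let $n=|C|$.
2. Let $L\ge3$ be least such that $2^{L-2}>19(L+2)^2n^3$, and put $m=19(L+2)^2n^3$.
3. Accept iff there is a scheme with at most $m$ letters of the kind given in the table.

| | in $\mathsf{HF}$ | in $V$ |
|---|---|---|
| $\Phi$ restricted | valid, with no period | valid |
| $\Phi$ arbitrary | valid and covering, with exactly one period | valid and covering |

## 4 Decidability of $\mathcal L_2$ Formulas

### 4.1 Soundness

**Theorem 1 (Soundness).** *If the solver accepts, then $\Phi$ is satisfiable in the chosen universe.*

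*Proof.* An unfolding that is a model is well-founded and extensional. Its Mostowski collapse is a transitive set, which is finite if there is no period. For restricted $\Phi$, Lemma 1(b) and absoluteness finish the proof.

Now suppose the scheme is valid and covering. Let $N$ be its unfolding. In the case of $V$, give the final period one round for every ordinal, as in Lemma 2. We enlarge $N$ until every set of nodes is a row. In the case of $\mathsf{HF}$, "set" means finite set.

*Construction.* By recursion on $t\in N$ we define disjoint sets of nodes $F_t$, with $t\in F_t$. Put $F_{<t}=\bigcup_{q<t}F_q$. The new row of each $p\in N$ is
$$\hat p=\bigcup\{F_q: q\in p\text{ in }N\}.$$
At stage $t$, the set $\hat p$ is already known for every $p$ whose members in $N$ all lie below $t$, even when $p\ge t$.

Let $c=\chi(t)$. Say that $s\subseteq F_{<t}$ *fits* $t$ if $c$ satisfies (S1), and a node of colour $c$ with row $s$, placed above $F_{<t}$, would satisfy (M1) and its downward demands.

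For each $s$ that fits $t$, add to $F_t$ a node of colour $c$ with row $s$. Omit it if $s$ is already the row of a node of $F_{<t}$, or is one of the known sets $\hat p$. The nodes of $F_t$ are tied in the order.

*The result is a model with ties.* Let $u\in F_q$ and $v\in F_t$ with $q<t$. If $v=t$, the pair has the same colours and bit as $(q,t)$. Otherwise (M1) holds for it because the row of $v$ fits $t$. Ties are permitted by (S1).

Old nodes keep their witnesses. A new node in $F_t$ meets its downward demands by construction, and it shares the upward witnesses of $t$ in $N$.

The rows $\hat p$ are distinct because $N$ is extensional. A row added at stage $t$ differs from the other added rows and from the known $\hat p$. It also differs from every remaining $\hat p$, since those are not contained in $F_{<t}$.

*Every set $s$ of nodes is a row.* For a small letter $b$, let $\pi(b)$ contain the truth value of $b\in s$. For a letter of big colour $d$, let it contain the truth values of $u\in s$ over all nodes $u$ of colour $d$. Since $s$ is bounded in the final period, $\pi$ is a profile.

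If $a$ realizes $\pi$, then $s=\hat a$. Otherwise some letter serves $\pi$, and we choose an occurrence $t$ of it. If the letter is in the final period, we leave a whole round between $s$ and $t$. If it is in another period, we use round 1.

By (S2), $s\subseteq F_{<t}$, and (S3) gives (M1). Consider a downward demand, with $b$ and $\varepsilon$ as in (S4).

- If $\varepsilon=1$, then $s$ has a member of colour $\chi(b)$.
- If $\pi(b)=\{0\}$, an occurrence of $b$ below $t$ is a witness.
- Otherwise $\varepsilon=0$ and $\pi(b)=\{0,1\}$. If $\chi(b)$ is absent from the final period, (S2) puts all its nodes below $t$, and one of them is outside $s$. If it is present, then $t$ is in the final period, and the round left between $s$ and $t$ contains a witness.

Thus $s$ fits $t$, and so it is a row.

The collapse of the enlarged structure is a transitive class that contains every set of its elements. By $\in$-induction it is $V$. In the finite case every $F_{<t}$ is finite, so the collapse is $\mathsf{HF}$. Lemma 1(b) now applies. ∎

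### 4.2 Completeness

We extract a small scheme from an arbitrary model. The main obstacle is extensionality. Keeping two nodes distinct requires a third, which must in turn be kept distinct from all the others.

We use two observations. A node with enough freedom in its row can be given a private code. For almost all other nodes the row is forced by a *symmetric* relation on colours, and a long interval of such nodes can be replaced by short walks in that relation.

Fix a model $M$ on a transitive set, whose order refines rank. Assume that, within each rank, every colour present has a last node, and also a second-last node if it occurs at least twice. Such an order is obtained by putting up to two nodes of each colour at the end of each rank.

#### Kinds of nodes

Colours $c,d$ are *linked*, written $c\sim d$, if $(d,c,0)\notin\mathit{Ok}$. This relation is symmetric. Of two nodes with linked colours, the lower is a member of the higher.

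The pair $(d,c)$ is *free* if both $(d,c,0)$ and $(d,c,1)$ are in $\mathit{Ok}$. If it is not free, a lower $d$-node belongs to a higher $c$-node exactly when $d\sim c$.

Call a colour $d$ *big* if it has at least $L$ nodes, and write $d_1<d_2<\cdots$ for its first nodes. Let $K_0$ contain the first $L$ nodes of each big colour, all nodes of the other colours, and every node with at most one node of its own colour above it. Then $|K_0|\le(L+2)n$.

A free pair $(d,c)$ is *wide* if both colours are big and at least two $c$-nodes lie above $d_L$. A node $a$ of colour $c$ is:

- *$d$-flexible* if $(d,c)$ is wide, $a>d_L$ and $a\ne c_1$;
- *flexible* if it is $d$-flexible for some $d$;
- *rigid* if there is no big $d$ with $(d,c)$ free and $d_L<a$;
- *exceptional* if it is neither flexible nor rigid.

**Lemma 3.**

*(a) Let $a$ be rigid and $d$ big. Then $d_L\in a$ iff $d_L<a$ and $d\sim\chi(a)$. A $d$-node $b\notin K_0$ belongs to $a$ iff $b<a$ and $d_L\in a$.*

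*(b) If $d$ is big, $(d,\chi(a))$ is free, $d_L<a$, and $a$ is not $d$-flexible, then $a\in K_0$. In particular, exceptional nodes lie in $K_0$.*

*(c) Let $a<a'$ be rigid nodes with the same members in $K_0$. Then $a\subsetneq a'$, and $a$ has smaller rank than $a'$. Every $b\in a'\setminus a$ satisfies $a\le b<a'$, and its colour $d$ satisfies $d_L\in a\cap a'$.*

*Proof.* (a) If $d_L<a$, then $(d,\chi(a))$ is not free. Also, every $d$-node outside $K_0$ lies above $d_L$.

(b) Either $\chi(a)$ is not big, or $a$ is the first node of its colour, or $a$ is the only node of its colour above $d_L$.

(c) The inclusion and the claims about $b$ follow from (a). The inclusion is strict by extensionality. For $b\in a'\setminus a$, part (a) gives $\chi(b)\sim\chi(a)$. Hence $a=b$ or $a\in b$, which proves the claim about ranks. ∎

#### The nodes that are kept

We enlarge $K_0$ to a finite set $K$ and choose a finite set $\Lambda$ of limit ordinals.

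- **(K1)** For each $a\in K_0$ and each triple that $a$ sees, add a witness to $K$.
- **(K2)** For any two exceptional nodes, add an element of their symmetric difference.
- **(K3)** For each exceptional $r$, consider the rigid nodes with the same members in $K_0$ as $r$. They form an increasing chain by Lemma 3(c). If some of them are not subsets of $r$, add an element of $a\setminus r$ for the first such $a$. Let $\mathcal C_r$ consist of those that are subsets of $r$. If $\mathcal C_r$ has a last node $a$, add an element of $r\setminus a$. If it is nonempty and has no last node, put the supremum of its ranks in $\Lambda$.
- **(K4)** For each colour, remove its last node if there is one. If the remaining nodes form a nonempty set with no last node, put the supremum of their ranks in $\Lambda$.
- **(K5)** For each $\lambda\in\Lambda$, add a node of rank below $\lambda$. Choose it so high that every colour occurring above it at ranks below $\lambda$ occurs at ranks cofinal in $\lambda$.

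The suprema in (K3) and (K4) are not attained, by Lemma 3(c) and the choice of order respectively. They are therefore limit ordinals.

Cut $M$ at the nodes of $K$ and at the ranks in $\Lambda$. The resulting nonempty intervals of $M\setminus K$ are the *gaps*. The last gap below each $\lambda\in\Lambda$ is a *tail*.

#### The letters

The colours occurring in a gap form a graph under $\sim$, possibly with loops. A connected component is *trivial* if it is a single colour not linked to itself. The *nodes of a component* are the nodes of the gap with a colour in it. A *walk* is a sequence of these nodes, repetitions allowed, in which consecutive colours are linked. It is *closed* if its last colour is also linked to its first.

The scheme lists the nodes of $K$ and the gaps in their original order. A gap that is not a tail is replaced by one block for each component:

- A trivial component contributes its first node.
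- A nontrivial component with a last node contributes a walk from its first node to its last node that visits all its colours.
- A nontrivial component without a last node contributes a period. This period is a closed walk that starts at the first node of the component and visits all its colours.

A tail is replaced by a single period. It contains, for each nontrivial component, such a closed walk traversed twice. For each trivial component it contains two copies of one node. Thus every colour of the tail appears at least twice.

Every entry is a separate letter. A component with $j$ colours needs at most $4j$ letters. With $k=(L+2)n$, we have $|K|\le3k^2$ and at most $4k^2$ gaps. Hence there are at most $3k^2+16nk^2\le m$ letters.

A letter inherits the colour and kind of its node. When applied to letters, $<$ and $\in$ refer to their nodes in $M$. If $b\prec a$, then either $b<a$ or both come from the same gap. In both cases the first node of colour $\chi(b)$ lies below $a$.

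**Lemma 4.**

*(a) For each colour $c$, the property "at least two $c$-nodes lie above $b$" is constant on every gap. If it holds of a letter $b$, then each occurrence of $b$ precedes some occurrence of each of the last two $c$-letters.*

*(b) If $\{c\}$ is a trivial component of a tail, there is a colour $d$ of that tail such that all $c$-nodes of the tail are $d$-flexible.*

*Proof.* (a) The claim is vacuous if $c$ has at most one node. If $c$ has a last and a second-last node, both are in $K_0$ and they are the last two $c$-letters. The property then says that $b$ is below both.

Otherwise let $\lambda$ be the ordinal given by (K4). The property says that $b$ has rank below $\lambda$. The last two $c$-letters lie in or after the period of the tail below $\lambda$.

(b) The ranks of the $c$-nodes are cofinal in the tail. So one of them has a member in the tail, say of colour $d$. Since $d\not\sim c$, the pair $(d,c)$ is free. The tail contains infinitely many nodes of both colours and lies above $d_L$ and $c_1$. ∎

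#### The bits

Let $b\prec a$ have colours $d$ and $c$. Call the entry $E(b,a)$ *open* if $a$ is $d$-flexible and at least two $c$-nodes lie above $b$. Entries that are not open are fixed as follows.

- If $(d,c)$ is not free, put $E(b,a)=1$ iff $d\sim c$.
- If $(d,c)$ is free, put $E(b,a)=[b,a]$.

The second rule needs $b<a$, which holds if either letter is in $K$. If neither is, the entry is open. Indeed, $c$ and $d$ are then big, $d_L<a$, and $a\ne c_1$. Moreover, at least two $c$-nodes lie above $a$, and therefore above $b$ and $d_L$ by Lemma 4(a).

In particular, an entry that is not open and involves a letter of $K$ has its original value.

To fill the open entries, number the letters of each colour consecutively. If $b\notin\{d_1,\dots,d_L\}$, put $E(b,a)=1$ iff the numbers of $a$ and $b$ have the same parity.

The *$d$-code* of a letter is the $L$-bit word recording which of $d_1,\dots,d_L$ belong to its occurrences. All these entries are open for a $d$-flexible letter, and all are already fixed for other letters. Choose the open codes so that:

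- each is nonconstant and differs from the $d$-code of every other letter;
- for each wide pair $(d,c)$, the last two $c$-letters have complementary codes.

Those two letters are $d$-flexible, by Lemma 4(a) and $L\ge3$. The choice is possible because there are $2^{L-1}-1>m$ complementary pairs of nonconstant words.

**Lemma 5.** *The unfolding satisfies (M1) and (M2).*

*Proof.* For a free pair both bits are allowed. For any other pair, $E(b,a)=[d_1,a]$, which occurs in $M$. This proves (M1).

For (M2), we show that each occurrence of a letter sees every triple its node sees in $M$.

*Downward triples.* Let $b<a$ be a witness of colour $d$ for $a$. If $(d,\chi(a))$ is not free, use $d_1$. If $a$ is $d$-flexible, use its nonconstant code. Otherwise no entry of $a$ for colour $d$ is open. If $b\in K_0$, use $b$. If not, then $d_L<a$, so $a\in K_0$ by Lemma 3(b), and (K1) supplies a witness.

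*Upward triples.* Let $a>b$ be a witness of colour $c$ for a node $b$ of colour $d$. If $c$ is not big, or $a$ is the only $c$-node above $b$, then $a\in K_0$ and the entry is unchanged.

Otherwise Lemma 4(a) places occurrences of the last two $c$-letters above each occurrence of $b$. If $(d,c)$ is not free, either is a witness. If it is wide, their entries for $b$ are open and have opposite values, so one is a witness.

Finally, suppose $(d,c)$ is free but not wide. Then $d$ is not big or $b<d_L$, so $b\in K_0$. The witness supplied by (K1) works, since this pair of colours has no open entries. ∎

**Lemma 6.** *The unfolding satisfies (M3).*

*Proof.* Let $p<p'$ be occurrences of letters $a$ and $a'$.

*One letter is flexible.* Different letters are then distinguished by a code. If the letters coincide, they lie in a period. It suffices to find $b$ in that period with $E(b,a)=1$, because an occurrence of $b$ lies in $[p,p')$. If the component of $a$ is nontrivial, take a letter of a linked colour. Otherwise take $d$ from Lemma 4(b). The period has two consecutively numbered $d$-letters, and the parity rule selects one of them.

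From now on neither letter is flexible. Their members in $K$ are unchanged, so we may assume that these members are the same. By (K2), the letters are not both exceptional.

*One letter is exceptional.* Call it $r$, and call the rigid one $e$. By (K3), $e\in\mathcal C_r$ and $\mathcal C_r$ has no last node. The corresponding tail contains two nodes of $\mathcal C_r$. By Lemma 3(c), it therefore contains a colour $d$ such that $d_L$ belongs to all nodes of $\mathcal C_r$.

By Lemma 3(a), every $d$-node of the tail belongs to a later node of $\mathcal C_r$, and hence to $r$. In the unfolding, $r$ thus contains all occurrences of some letter of this period. An occurrence of $e$ lies in or before the period, so it misses almost all of them.

*Both letters are rigid.* We find $q\in[p,p')$ with $\chi(q)\sim\chi(a')$. Such a node belongs to $p'$ and not to $p$. By Lemma 3(a) and agreement on $K$,
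$$
\text{if } d_L \text{ is below one of } a,a' \text{ and } d \text{ is linked to its colour, then } d\sim\chi(a) \text{ and } d\sim\chi(a'). \tag{2}
$$
Below, components of different gaps count as different. By Lemma 4(b), a rigid letter of a trivial component occurs only once. In a nontrivial component, consecutive occurrences have linked colours. There are three cases.

1. *The node $p$ has a next occurrence $q$ in its component.* The colour $d$ of $q$ occurs in the gap, so $d_L<a$. By (2), $d\sim\chi(a')$. If $q<p'$ we are done. If $q=p'$, then $p$ itself has the required colour. If $q>p'$, then $p'$ is in the same gap and, through $d$, in the same component. This contradicts the choice of $q$.

2. *The node $p'$ has a previous occurrence $q$ in its component.* Then $\chi(q)\sim\chi(a')$, and we are done if $q\ge p$. If $q<p$, then $p$ is in the same gap, and (2) puts it in the same component. This contradicts the choice of $q$.

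3. *The node $p$ is in $K$ or is last in its component, and $p'$ is in $K$ or is first in its component.* They do not share a component, so $a$ and $a'$ are distinct nodes of $M$. Choose $b$ in their symmetric difference. Then $b\notin K$. By Lemma 3(a) and (c), its colour is linked to both $\chi(a)$ and $\chi(a')$, and $\min(a,a')\le b<\max(a,a')$.

   If $a$ and $a'$ shared a gap, $b$ would join their components. So they do not, and $a\le b<a'$. The node $b$ cannot share a gap with $a'$, since $a'$ is the first node of its component. If it shares a gap with $a$, their component is nontrivial and $a$ is its last node. Then $b=a$, and we take $q=p$. Otherwise the gap of $b$ lies strictly between $a$ and $a'$, and it contributes a letter of colour $\chi(b)$. ∎

**Lemma 7.** *If $M$ has domain $V_\theta$ for a limit ordinal $\theta$, the extracted scheme is covering.*

*Proof.* Some colour has ranks cofinal in $\theta$. Hence $\theta\in\Lambda$ by (K4), and the scheme has a final period. Its colours are exactly those whose ranks are unbounded in $\theta$. Designate the same big colours as in $M$.

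Let $\pi$ be a profile. Call a big colour *mixed* if its value is $\{0,1\}$. Form a set $s$ as follows.

- Include the small nodes and the entire big colours whose value is $\{1\}$.
- For each bounded mixed colour $d$, include all $d$-nodes from $d_L$ onward.
- For each unbounded mixed colour $d$, include one fixed $d$-node of the last tail.
- For each mixed colour $d$, also include an arbitrary subset of $\{d_2,\dots,d_{L-1}\}$.

The ranks in $s$ are bounded below $\theta$, so $s$ is a node of $M$. For mixed $d$ we have $d_1\notin s$ and $d_L<s$.

We first obtain either a letter realizing $\pi$, or a choice of $s$ whose colour satisfies (S1).

Suppose $\pi$ is not exact. There are at least $2^{L-2}>Ln$ choices for $s$. They lie above all nodes on which they differ. So if one were a member of another, it would be a member of itself. More than $L$ of them share a colour, and that colour satisfies (S1).

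Suppose $\pi$ is exact, and let $c=\chi(s)$. If $c$ is not big or $s=c_1$, then $s\in K_0$ and $s$ is not flexible. Its entries are unchanged, so it realizes $\pi$. Otherwise $\pi$ has value $\{0\}$ on $c$, because $s\notin s$. Then $c_1<s$ and $c_1\notin s$, which gives (S1).

Now assume (S1). Let $t$ be the letter $s$ if $s\in K$, and otherwise a letter of the same colour from the same gap. We check that $t$ serves $\pi$.

For (S2), small members of $s$ precede $t$. If $1$ belongs to the value of a bounded big colour $d$, then all $d$-nodes are below $s$. None shares a gap with $s$, by Lemma 4(a), since a $d$-node outside $K_0$ has two $d$-nodes above it. So all occurrences of $d$-letters precede those of $t$. If $1$ belongs to the value of an unbounded colour, then $t$ is in the final period.

For (S3), let $b\prec t$. If $b$ is small, the required triple is that of the pair $b<s$ in $M$. If $b$ has big colour $d$, then $d_1<s$. Whenever $0\in\pi(b)$, the pair $d_1<s$ has bit $0$. Whenever $1\in\pi(b)$, the set $s$ has a member of colour $d$.

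For (S4), take the witness of the demand for $s$ in $M$. Use that node if it is small, and the first node of its colour otherwise. ∎

**Theorem 2 (Completeness).** *If $\Phi$ is satisfiable in the chosen universe, the solver accepts.*

*Proof.* If $\Phi$ is restricted, take a nonempty transitive set containing a solution, finite in the case of $\mathsf{HF}$. Lemma 1(a) makes it a model with an order as above. Lemmas 5 and 6 give a valid scheme with at most $m$ letters. A finite model produces no periods.

For arbitrary $\Phi$ satisfiable in $V$, the reflection theorem gives a limit ordinal $\theta$ with $V_\theta\models\exists\bar A\,\Phi$. For $\mathsf{HF}$, take $\theta=\omega$. Lemmas 5–7 give a valid covering scheme. When $\theta=\omega$, every gap except the last is finite, so there is exactly one period. ∎

### 4.3 Termination and Complexity

**Theorem 3 (Main theorem).** *In each of $\mathsf{HF}$ and $V$:*

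1. *satisfiability of $\mathcal L_2$ formulas is decidable and $\Sigma_2^{\mathrm{EXP}}$-complete;*
2. *satisfiability of restricted $\mathcal L_2$ formulas is NEXPTIME-complete.*

*Proof.* The solver is correct by Theorems 1 and 2. The number $n$ is exponential in $|\Phi|$ and $L=O(\log n)$, so $m$ is exponential. A scheme can be guessed and tested for validity in exponential time. To test covering, choose a profile universally and try every letter. This proves the upper bounds.

For the lower bounds, let $f,g$ range over functions $\{0,1\}^\ell\to\{0,1\}$. Let $w$ range over $\{0,1\}^r$, and let $w_1,w_2,w_3$ be designated blocks of $\ell$ bits of $w$. Write $f[w]$ for $(f(w_1),f(w_2),f(w_3))$. For propositional $\psi$, deciding
$$\exists f\,\forall w\ \psi(w,f[w])\qquad\text{and}\qquad\exists f\,\forall g\,\exists w\ \psi(w,f[w],g[w])$$
is complete for NEXPTIME and $\Sigma_2^{\mathrm{EXP}}$, respectively. This is the Cook–Levin construction for exponential time (see [1, 14]). The functions encode guesses and the computation tableau. The word $w$ encodes a three-literal clause, together with the gate values of a circuit recognizing it.

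Membership in parameters $W_1,\dots,W_r$ assigns a word $w(x)$ to each set $x$. Require
$$I\ne\emptyset,\qquad \forall x\in I\ \exists y\in I:\ w(y)\equiv w(x)+1\pmod{2^r},$$
$$\forall x\in I\ \forall y\in I:\ \bigwedge_{i,j\le3}\bigl(w_i(x)=w_j(y)\Rightarrow(x\in F_i\Leftrightarrow y\in F_j)\bigr).$$
Then every word occurs in $I$. Moreover, there is a function $f$ such that membership of $x\in I$ in $F_1,F_2,F_3$ gives $f[w(x)]$. Requiring $\psi$ of every $x\in I$ expresses the first problem by a restricted formula.

For the second problem, add a parameter $J\subseteq I$ on which $w_1$ is a bijection onto $\{0,1\}^\ell$. This takes two variables. The subsets of $J$ now represent all functions $g$. Require
$$\forall x\,\bigl((\forall y\in x:y\in J)\Rightarrow x\in I\land\psi\bigr),$$
where $\psi$ is evaluated at $w(x)$, and $g(w_i)$ is read as $\exists y\in x:w_1(y)=w_i(x)$. Any solution gives a suitable $w$ for every $g$.

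Conversely, suppose the instance is true. Let $J$ consist of $2^\ell$ hereditarily finite sets of the same positive rank, so that $J\cap\mathcal P(J)=\emptyset$. Give its elements words with distinct first blocks, and give each subset of $J$ a suitable $w$. Add finitely many elements to $I$ so that every word occurs. The other parameters are then chosen as subsets of $I$.

In both reductions, true instances have solutions in $\mathsf{HF}$ and false instances have none in either universe. ∎

**Corollary 1.** *For every $\mathcal L_2$ formula $\Phi$, ZFC proves $\exists\bar A\,\Phi$ or proves its negation. If $\Phi$ is satisfiable in $V$, it has a solution whose parameters have rank below $\omega^2$.*

*Proof.* For each fixed $\Phi$, Theorems 1 and 2 prove in ZFC that $\exists\bar A\,\Phi$ holds iff the solver accepts. ZFC also verifies the outcome of that finite computation.

In the construction of Theorem 1, the rank of a node is at most its position in the unfolding, where a node of $F_t$ has the position of $t$. Each predicate $P_i$ holds of only one node, so parameters lie outside the periods. Their positions are below $\omega\cdot m$. ∎

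## 5 Extending $\mathcal L_2$

### 5.1 Ur-Elements

Let $\mathcal X$ be a theory with a fixed interpretation and a decision procedure $SAT_{\mathcal X}$ for its quantifier-free formulas, including equality and negation. Consider hereditarily finite sets built over the elements of $\mathcal X$. These ur-elements have no members. An $\mathcal X$-atom is false unless all its variables denote ur-elements.

**Theorem 4.** *Satisfiability in this universe is decidable for restricted $\mathcal L_2$ formulas extended with $\mathcal X$-atoms, provided each such atom contains at most one of $x,y$. The atoms may contain any parameters.*

*Proof.* Fix a solution and a finite transitive set containing it. Treat each $\mathcal X$-atom, and the property of being an ur-element, as a unary predicate in Lemma 1. Require ur-elements to have no members. Place them first in the order, and exempt them from (M3).

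Carry out the extraction of Section 4.2, applying Lemma 3(c), (K3) and Lemma 6 only to pairs of nodes that are sets. These are the only uses of extensionality for rigid nodes, and all ur-elements are rigid.

The last ur-element is in $K_0$, so a gap containing an ur-element contains no set. All its components are trivial, because its colours are big and ur-elements have no members. Hence no ur-element gives rise to two letters.

Collapse the scheme, sending these letters to their original ur-elements. Parameters that denoted ur-elements keep their values, so the $\mathcal X$-atoms still agree with the colours. This gives a solution with at most $m$ nodes.

It now suffices to enumerate the acyclic membership graphs with at most $m$ nodes, with marked parameters and ur-elements, that are extensional on sets. For each, expand the quantifiers into finite conjunctions and disjunctions. Use one variable for each ur-element, require these variables to be distinct, and call $SAT_{\mathcal X}$. ∎

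For instance, $x\in\mathit{Adm}$ in (1) may be replaced by the integer constraint $0\le x<N$, where $N$ is a parameter.

### 5.2 A Third Variable

Three variables suffice to formalize set theory [21]. The following standard tiling argument shows that undecidability already appears with shallow RQ.

**Proposition 1.** *Satisfiability of formulas over $\in$ and $=$ with RQ nested to depth three is undecidable, both in $\mathsf{HF}$ and in $V$.*

*Proof.* Take a finite set of Wang tiles with a distinguished blank edge colour. By the usual encoding of halting computations, it is undecidable whether they tile some rectangle whose blank edges are exactly its boundary edges.

Use a parameter $G$ for the cells. Further parameters give each cell a tile and two parity bits. A cell $u\in x$ is a *left*, *lower* or *diagonal* member of $x$ when it differs from $x$ in the first bit only, the second only, or both. Require the following.

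1. Some cell has blank top and right edges.
2. A cell has a left member iff its left edge is not blank, and a lower member iff its bottom edge is not blank. If it has both, it has a diagonal member.
3. A cell has at most one member of each kind. Its diagonal member belongs to its left and lower members.
4. A cell matches its left and lower members on the shared edges. It agrees with its left member on whether the top and bottom edges are blank, and with its lower member on whether the side edges are blank.

These conditions have depth at most three. In a solution, taking left and lower members commutes. Starting from the cell in condition 1, both operations terminate by Foundation, and they trace a tiled rectangle.

Conversely, given a tiling, represent each cell by the set of its left, lower and lower-left neighbours, where these exist, together with a private tag outside $G$. This gives a solution in $\mathsf{HF}$. ∎

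## 6 Discussion and Related Work

The closest earlier results are in Computable Set Theory. Omodeo, Parlamento and Policriti [16] decide the prefix class $\exists^*\forall$. Bellè and Parlamento decide $\exists^*\forall\forall$ in $V$ [2] and in $\mathsf{HF}$ [3], and show that ZF is complete for that class. Theorem 3 replaces their two universal quantifiers by arbitrary two-variable formulas. Our completeness result is for ZFC, since the extraction uses a well-order.

Multilevel syllogistic [12] and its extensions by unionset [6], by powerset [7], and by singleton and powerset [5, 9] all translate into $\mathcal L_2$. Theorem 3 therefore covers any combination of these operators, together with quantified conditions on the resulting sets. The work on powerset already uses the idea that logarithmically many elements supply enough distinct subsets. Our codes use the same idea.

Other fragments have features that $\mathcal L_2$ lacks. Breban et al. [4] and Cantone and Longo [8] allow long blocks of RQ, but exclude alternation within a block and the use of quantified variables as domains. Omodeo and Policriti [17] address the prefix class $\exists^*\forall^*$. Cantone and Ursino [10] treat Boolean set theory with Cartesian product, and Mohamed et al. [15] treat finite relations with filters in an SMT solver. Our proofs do not depend on these results.

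From two-variable logic we take Scott normal form [13], and the use of extremal elements of each type as witnesses, as in Otto's work on ordered structures [18]. Those results do not apply directly. The extensionality axiom uses three variables, and unrestricted quantification requires every set of nodes to be represented. Lemma 6 deals with the first difficulty, and Theorem 1 and Lemma 7 with the second. Our schemes are a directed, transfinite form of Petkovšek's letter graphs [20]. Linked colours behave like dependent letters in a Mazurkiewicz trace.

Compared with Cristiá and Rossi [11], Theorem 4 permits $\forall\exists$ loops, membership in filters, and quantified variables as domains. It thus gives one answer to their question about filters that involve sets. Their fragment permits more variables, ordered pairs, and theory atoms that relate quantified variables, so neither result contains the other. Our solver is a different algorithm from theirs and has not been implemented.

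## 7 Final Remarks

Set theory with two quantified variables and arbitrary parameters is decidable in both $\mathsf{HF}$ and $V$. Restricted quantification gives NEXPTIME-completeness, and unrestricted quantification raises the complexity to $\Sigma_2^{\mathrm{EXP}}$. Although solutions can be infinite or of non-elementary size, satisfiability always has a certificate of exponential size.

The proof relies on the symmetry of forced comparability, and on the freedom to recode a row without regard to its cardinality. A predicate comparing ranks would remove the first property, and counting quantifiers would remove the second. We leave these extensions of the restricted language open.
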